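# Q-learning with interleaved partition refinement for arbitrary Euclidean MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools such as UPPAAL Stratego synthesize controllers for hybrid systems by running Q-learning on simulated runs while splitting the regions on which the Q-values are stored. Jaeger and Larsen asked how learning and refinement can be interleaved so that the result converges to the cost function of the underlying Euclidean Markov decision process (EMDP). We give an exact answer. Assume persistent exploration, standard learning rates, and a sublinear number of regions. Then, for every refinement rule, the time-averaged error of Q-learning vanishes if and only if it vanishes for a supervised learner that uses the same partitions and is told the true Q-values. This needs no continuity, mixing or stationarity, and covers discounted and shortest-path costs. For discounted cost we also give a finite-time version with an optimal exponent. It follows that, on runs with restarts, every such interleaving with shrinking regions learns the optimal cost of every measurable EMDP. A variant learns the optimal average cost of every small EMDP from a single run. Without smallness no learner can do so from sampled runs, even for continuous EMDPs.

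## 1 Introduction

Synthesis tools for cyber-physical systems often combine a formal system model with reinforcement learning (RL). In UPPAAL Stratego [3, 7] the model is a Markov decision process over a Euclidean state space. The learner stores Q-values on a finite partition, updates them along simulated runs, and splits regions when the data suggest it.

Three features place this procedure outside the usual convergence theory. First, the partition changes in response to the data. Second, the states at which a region is updated depend on a changing exploration strategy, so there is no fixed finite MDP that is being learned. Third, hybrid models have guards and resets, so neither costs nor transitions are continuous.

Jaeger and Larsen [8] obtain guarantees by removing all three features. They fix the partition, resample the state inside each region from a fixed distribution (an *adversary*), and assume continuity in total variation. They leave open how to interleave learning with refinement so that the whole process converges.

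We answer this question with all three features present. Our contributions are:

- an exact criterion: Q-learning with an arbitrary refinement rule converges precisely when noise-free supervised learning on the same partitions does (Theorem 1), with a sharp quantitative relation between the two errors (Theorem 2);
- universal consistency: with restarts, sublinearly many shrinking regions suffice for every measurable EMDP, and for weakly continuous discounted EMDPs neither restarts nor any recurrence assumption is needed (Theorems 3 and 4);
- the same guarantee for average cost in small EMDPs (Theorem 5), and a proof that no learner can dispense with the extra hypotheses we use for average and undiscounted cost (Theorem 6).

### Related Work

On a fixed partition, and under a fixed ergodic exploration strategy, Q-learning converges to the solution of an aggregated MDP [17, 9]. Kara, Saldi and Yüksel [9] show that this solution is near-optimal on fine partitions if the model is weakly continuous. Kara and Yüksel [10] treat average cost under weak continuity and smallness, and [2] studies the design of the partition for Lipschitz models. These are the results closest to ours. They take the learning limit first and the refinement limit afterwards.

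Adaptive representations are analyzed in [19, 16], and nearest-neighbor and kernel methods in [15, 22], under smoothness assumptions. Classical aggregation results use the largest oscillation of the optimal values on a region [21], or assume that it is zero [12]. For a discontinuous model this quantity need not decrease under refinement.

In regression, consistency without continuity goes back to Stone [18]. It was extended to data-dependent partitions of limited complexity in [14], and to general input processes in [4]. For discounted RL with restarts, *some* consistent learner can be obtained by evaluating ever larger classes of strategies on sampled runs, as in [11]. Our question is whether the online algorithm, which learns from its own estimates, is consistent.

The proofs borrow the regret argument for online gradient descent [23], the summation by parts behind Hardy's inequality [5], and the nested bounds of [20]. The amplification of mean-square errors under a change of distribution is familiar from [13].

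## 2 Euclidean MDPs

We use the model of [6, 8]. The standard facts we need are listed in Appendix A.

**Definition 1 (EMDP).** *An EMDP $\mathcal M=(\mathcal S,Act,T,\mathcal C)$ consists of a compact set $\mathcal S\subseteq\mathbb R^K$, a finite action set, a Borel transition kernel $T(s,a,\cdot)$, and a Borel cost function $\mathcal C:\mathcal S\times Act\to[0,c_{\max}]$.*

*It is* continuous *(*weakly continuous*) if $\mathcal C$ is continuous and $s\mapsto T(s,a,\cdot)$ is continuous in total variation (in the weak topology). It is* small *if $T(s,a,\cdot)\ge\xi$ for all $s,a$ and some nonzero measure $\xi$.*

None of these three properties is assumed unless stated. A *strategy* is a Borel map $\sigma:\mathcal S\to Act$. We write $Tf(s,a)=\int f(s')\,T(s,a,ds')$.

**Definition 2 (Cost Objectives).** *Let $V^*(s)$ be the minimal expectation of $\sum_{j\ge0}\lambda^j\mathcal C(s_j,a_j)$ from the initial state $s$, and let $Q^*=\mathcal C+\lambda TV^*$. We consider two cases.*

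- **(D)** *Discounted cost: $0<\lambda<1$. We put $G=\emptyset$ and $B=c_{\max}/(1-\lambda)$.*
- **(U)** *Undiscounted cost: $\lambda=1$. There is a known absorbing Borel set $G$ of goal states with cost zero, $\mathcal C\ge c_{\min}>0$ outside $G$, and $V^*\le B$ for a known constant $B$.*

*In both cases $\mathcal S^\circ=\mathcal S\setminus G$ and $R=c_{\max}+\lambda B$.*

Average cost is treated in Section 4.

*Example 1.* Let $\mathcal S=\{-2,-1\}\cup[0,1]$ and $Act=\{go,stop\}$, with objective (D). In state $-1$ the action *go* resets a clock, which leads to state $0$. All other transitions lead to the sink $-2$. State $0$ has cost $0$, the pair $(-1,stop)$ has cost $1-\lambda/2$, and all other costs are $1$. Then
$$Q^*(-1,go)=R-\lambda<R-\lambda/2=Q^*(-1,stop).$$
Partition $[0,1]$ into intervals of positive length and average uniformly over each, as the mean adversary of [8] does. State $0$ becomes invisible, and the induced finite MDP selects *stop*, however fine the partition.

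## 3 Learning on Refined Partitions

### 3.1 Q-learning with interleaved refinement

A *table* on a finite Borel partition $\mathcal A$ of $\mathcal S$ is a function $Q:\mathcal A\times Act\to\mathbb R$, which we also view as a function on $\mathcal S\times Act$. Put $V_Q(s)=\min\{B,\min_aQ(s,a)\}$ on $\mathcal S^\circ$, and $V_Q=0$ on $G$.

**Definition 3 (Learning Process).** *At time $t=1,2,\dots$ the learner holds a partition $\mathcal A_t$, a table $Q_t$ on it, a state $s_t\in\mathcal S^\circ$, an action $a_t$, and a rate $\beta_t\in(0,1]$. Initially $Q_1=0$. Let $\mathcal F_t$ denote the history up to this point, and $\nu_t\in\mathcal A_t$ the region containing $s_t$. One step consists of the following.*

1. *Sample $s_t'$ from $T(s_t,a_t,\cdot)$, and form the target $y_t=\mathcal C(s_t,a_t)+\lambda V_{Q_t}(s_t')$.*
2. *Replace the entry $Q_t(\nu_t,a_t)$ by $(1-\beta_t)Q_t(\nu_t,a_t)+\beta_ty_t$.*
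3. *Choose a refinement $\mathcal A_{t+1}$ of $\mathcal A_t$, possibly $\mathcal A_t$ itself. New regions inherit the entries of their parents. This gives $Q_{t+1}$.*
4. *Choose $s_{t+1}$, $a_{t+1}$ and $\beta_{t+1}$.*

The choices in steps 3 and 4 may be randomized and may depend measurably on the whole history, including the current table. Regions may be arbitrary Borel sets. All entries stay in $[0,R]$. Under (D) the cap $B$ is never active, so steps 1 and 2 are ordinary Q-learning.

Call a sequence $(X_t)$ *null* if $\frac1N\sum_{t\le N}X_t^2\to0$. Let $t^-$ be the last time before $t$ at which the same pair $(\nu_t,a_t)$ was updated, and put $1/\beta_{t^-}=0$ if there is none. For $i\in\{0,1\}$ define
$$\Gamma^i_N=\sum_{t\le N}\Big[\beta_t+\Big(\frac1{\beta_t}-\frac1{\beta_{t^-}}-i\Big)_+\Big].$$

**Definition 4.** *A learning process is*

- exploring *if there is $p>0$ such that, for all $t$ and $a$, whenever $s'_t\notin G$,*
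$$P(s_{t+1}=s_t',\ a_{t+1}=a\mid\mathcal F_t,s_t')\ge p;\tag{1}$$
- steady *if $\Gamma_N^1=o(N)$ almost surely;*
- shrinking *if $(\operatorname{diam}\nu_t)$ is almost surely null.*

Condition (1) permits $\epsilon$-greedy exploration, as well as targeted jumps to other states.

The *standard rates* are $\beta_t=n^{-\omega}$ at the $n$th update of a pair, with $\omega\in(0,1]$. Fewer than $2|\mathcal A_N|$ regions exist up to time $N$. So for standard rates and every $m\geq 1$,
$$\Gamma^1_N=\sum_{t\le N}\beta_t\le Nm^{-\omega}+2m|Act||\mathcal A_N|.$$
Hence *a process with standard rates is steady whenever $|\mathcal A_N|=o(N)$*. If moreover $\omega<1$, then $\Gamma^0_N=o(N)$ as well, because $\Gamma_N^0-\Gamma_N^1\le(2|Act||\mathcal A_N|)^{1-\omega}N^\omega$.

*Example 2.* Start from one box and split boxes in two by any criterion, for instance a statistical test as in [7]. Add three safeguards:

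- a box of depth $k$ is not split before its $k$th visit;
- a box that keeps being visited is eventually split;
- every second split along a branch bisects the longest side.

Then $|\mathcal A_N|\le2^k+N/k$ for every $k$. Also, for each $\eta>0$ only finitely many boxes have diameter above $\eta$, and each is visited finitely often. With standard rates the process is therefore steady and shrinking.

### 3.2 Reduction to supervised learning

The *supervised twin* of a learning process maintains a second table $Z_t$. It uses the same states, actions, rates and partitions, but its target in step 2 is the true value $Q^*(s_t,a_t)$. It thus faces neither transition noise nor feedback from its own estimates. Write
$$x_t=Q_t(s_t,a_t),\qquad z_t=Z_t(s_t,a_t),\qquad x_t^*=Q^*(s_t,a_t).$$

**Theorem 1.** *Let $\mathcal M$ be any EMDP with objective (D) or (U), and let the learning process be exploring and steady. Then, with probability 1,*
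$$x-x^*\text{ is null}\quad\Longleftrightarrow\quad z-x^*\text{ is null}.$$

All proofs are in Appendix B. The theorem does not require shrinking regions. A refinement rule succeeds exactly when its regions allow $Q^*$ to be tracked along the run.

Time averaging cannot be omitted at this generality. With standard rates, the first update after a split overwrites an entry with one noisy target, and this can happen infinitely often. Theorem 4 gives ordinary almost sure convergence for the averaged table.

For a finite-time version, put $|X|_N=\big(\mathbb E\,\frac1N\sum_{t\le N}X_t^2\big)^{1/2}$.

**Theorem 2.** *Consider objective (D) and any exploring process. Let*
$$e=|z-x^*|_N+4R\sqrt{\frac{\mathbb E\,\Gamma_N^0}{pN}},\qquad\kappa=\frac{2\ln\lambda}{\ln p}.$$
*If $\lambda^2<p$, then $|x-x^*|_N\le e/(1-\lambda/\sqrt p)$. If $\lambda^2>p$, then*
$$|x-x^*|_N\le\Big(1+\frac1{\lambda-\sqrt p}\Big)R^{1-\kappa}e^\kappa.\tag{2}$$

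*Example 3.* The exponent in (2) is optimal for every $p<\min\{1/2,\lambda^2\}$. Write $p=\epsilon(1-q)$ with $\epsilon\le1/2$ and $q>0$.

Take states $0,\dots,n$, a further state $n'$, and a sink. For $j<n$ the action *go* leads from $j$ to $j+1$. All other transitions, including those under *stop*, lead to the sink. State $n$ has cost $0$, and all other states have cost $1$. Choose *go* with probability $\epsilon$. After each step restart with probability $q$, in state $0$ or $n'$ with odds $1:p^n$. Use standard rates with $\omega=2/3$ and the fixed partition whose only non-singleton region is $\{n,n'\}$.

Successive visits to this region are independent and equally likely to be at $n$ or $n'$. Its entries therefore converge to $R-1/2$ in both tables. Its frequency is at most $2p^n$, so $\limsup_Ne\le p^{n/2}$.

By backward induction $Q_t(0,go)\to R-\lambda^n/2$, whereas $Q^*(0,go)=R-\lambda^n$. This pair has frequency at least $q\epsilon/2$. Hence
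$$\liminf_N|x-x^*|_N\ge\sqrt{q\epsilon/8}\;\lambda^n=\sqrt{q\epsilon/8}\;(p^{n/2})^\kappa.$$
Letting $n\to\infty$ excludes every larger exponent.

### 3.3 Convergence without continuity

The following definition covers the two usual ways of sampling runs.

**Definition 5 (Regenerating Process).** *A learning process is* regenerating *if each action has probability at least $\epsilon>0$ given the current state and the past, and one of the following holds.*

- Restarts. *If $s_t'\in G$, and otherwise independently with probability $q\in(0,1)$, the state $s_{t+1}$ is drawn from a fixed distribution $\rho$ on $\mathcal S^\circ$. In all other cases $s_{t+1}=s'_t$.*
- Single run. *$\mathcal M$ is small, $G=\emptyset$, and $s_{t+1}=s'_t$. Here we put $q=\xi(\mathcal S)$ and $\rho=\xi/q$.*

A regenerating process is exploring.

**Theorem 3.** *Let the learning process be exploring, steady and shrinking. Then $x-x^*$ is almost surely null in each of the following cases:*

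*(a) the process is regenerating, and $\mathcal M$ is any EMDP with objective (D) or (U);*

*(b) the sequence $(s_t,a_t)$ is stationary, and $\mathcal M$ is any EMDP with objective (D) or (U);*

*(c) $\mathcal M$ is weakly continuous, with objective (D).*

Case (b) includes deterministic systems that do not mix. In case (c) the run need not be recurrent or have limiting frequencies.

To assess strategies, let $L_n(\sigma,s)$ be the expected cost, in excess of $V^*(s)$, of following $\sigma$ from $s$ for $n$ steps and acting optimally afterwards. Thus $L_\infty(\sigma,s)$ is the suboptimality of $\sigma$. Let $\bar Q_N=\frac1N\sum_{t\le N}Q_t$, which is a table on $\mathcal A_N$. Let $\sigma_t$ and $\bar\sigma_N$ be greedy for $Q_t$ and $\bar Q_N$.

**Theorem 4.** *Assume one of the cases of Theorem 3. Let $n$ be finite under (U), and finite or infinite under (D). Then $(L_n(\sigma_t,s_t'))_t$ is almost surely null. In case (a), almost surely,*
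$$\int|V_{\bar Q_N}-V^*|\,d\rho\to0\qquad\text{and}\qquad\int L_n(\bar\sigma_N,s)\,\rho(ds)\to0.$$
*If $\mathcal M$ is continuous, the conclusions for case (c), here and in Theorem 3, remain true when (1) only requires $s_{t+1}$ to lie in the same region of $\mathcal A_{t+1}$ as $s_t'$.*

In particular, with restarts in a fixed initial state, the learned discounted cost of that state and the cost of the learned strategy both converge to the optimum, for every EMDP. The last sentence of the theorem covers the resampling scheme of [8, Section 4.3], with arbitrary changing adversaries and with exploration that depends on the current Q-values.

*Example 4.* (Example 1 continued). Let $\rho$ put mass $1/2$ on $-1$ and spread the rest uniformly over $[0,1]$. By Theorem 4, learning from runs eventually gives $\bar\sigma_N(-1)=go$.

The fixed lower bound on exploration matters here. Suppose *go* has probability $\epsilon$, the partition is fixed with mesh $\delta$ and contains $[0,\delta)$, and $\omega=2/3$. With $p=\epsilon(1-q)$ one obtains $Q_t(-1,go)\to R-\lambda p/(p+\delta)$, so *stop* is preferred if $p<\delta$. Now let $\epsilon$ and $\delta$ tend to $0$ in sufficiently long stages, keeping $p<\delta$. The process is steady and shrinking, yet at the ends of the stages it selects *stop* with probability tending to 1.

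## 4 Learning under Average Cost

In a small EMDP the two versions of average cost considered in [8] agree, and the optimal average cost $g$ does not depend on the initial state. We keep the table, the updates and the arbitrary refinement of Definition 3, and change only the targets. The learner needs no information about $\xi$.

Divide time into phases $I_k=\{2^k,\dots,2^{k+1}-1\}$. In phase $k$ the targets are
$$y_t=\mathcal C(s_t,a_t)+W_k(s_t'),$$
where $W_k:\mathcal S\to[0,v_k]$ is fixed during the phase, and $v_0=0$. All entries then lie in $[0,R_k]$, where $R_k=c_{\max}+\max_{j\le k}v_j$.

At the end of the phase, let $[l_k,u_k]$ be the leftmost shortest subinterval of $[0,R_k]$ with
$$\sum_{t\in I_k}\operatorname{dist}(x_t,[l_k,u_k])^2\le R_k^2\big(\Gamma^0_{2^{k+1}-1}+2^{2k/3}\big).\tag{3}$$
Let $\hat Q_k=2^{-k}\sum_{t\in I_k}Q_t$. Obtain $W_{k+1}$ by clipping $\min_a\hat Q_k(\cdot,a)$ to $[l_k,u_k]$ and subtracting $l_k$, and put $v_{k+1}=u_k-l_k$. The outputs are a strategy $\hat\sigma_k$ greedy for $\hat Q_k$, and the estimate
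$$\hat g_k=2^{-k}\sum_{t\in I_k}\big(\min_aQ_t(s_t,a)-W_k(s_t)\big).$$

**Theorem 5.** *Let $\mathcal M$ be any small EMDP, observed along a single run as in Definition 5. Suppose that the process is shrinking and that $\Gamma_N^0=o(N)$ almost surely. Then, almost surely, both $\hat g_k$ and the average cost of $\hat\sigma_k$ converge to $g$.*

Example 5 of [8] shows that partition bounds can fail to converge for average and undiscounted cost. For learning from runs there is an obstacle that applies to every algorithm.

**Theorem 6.** *Consider learners that choose their actions arbitrarily and observe runs with restarts. There is a family of continuous EMDPs, with a common state space and restart distribution $\rho$, such that no learner's output converges in probability to the optimal average cost from $\rho$ on every member. The same holds for undiscounted cost if the bound $V^*\le B$ is dropped from (U).*

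## 5 Conclusion

Under persistent exploration and steady rates, interleaving Q-learning with refinement is harmless: it converges exactly when the partitions would support supervised learning of the Q-values. With restarts, a sublinear number of shrinking regions is enough for every measurable model, and any binary splitting heuristic for boxes can be safeguarded to meet these conditions. Continuity is needed for none of the objectives, and it cannot replace smallness or boundedness.

Two questions remain. The average cost algorithm freezes its targets within phases, and we have not determined whether this is necessary. And while Theorem 2 reduces the design of fast refinement rules to a supervised problem, the best rule for particular classes of hybrid models is still to be found.

## A Mathematical Background

*Dynamic programming.* With finitely many actions and nonnegative Borel costs, $V^*$ is Borel, $V^*=\min_aQ^*(\cdot,a)$, and a strategy greedy for $Q^*$ is optimal [1, Chapter 9].

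*Martingales.* Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $|\zeta_t|\le r_t$ for an $\mathcal F_t$-measurable $r_t$. If $\sup_tr_t<\infty$ almost surely, then $\sum_{t\le N}\zeta_t=o(N)$ almost surely. This is the strong law, combined with stopping. By Azuma's inequality, a sum of $n$ such differences, each bounded by $r$, exceeds $ur$ with probability at most $e^{-u^2/(2n)}$.

*Approximation.* Under a finite Borel measure on a compact metric space, every bounded Borel function is an $L^2$-limit of continuous functions with the same bound.

*Small EMDPs.* Let $q=\xi(\mathcal S)$. Each strategy $\sigma$ has a unique stationary distribution $\pi_\sigma$, and its average cost is $\int\mathcal C(s,\sigma(s))\,\pi_\sigma(ds)$ [8, Theorem 1]. Direct substitution shows that $\pi_\sigma=\sum_{j\ge0}\xi(T_\sigma-\xi)^j$, where $T_\sigma(s,\cdot)=T(s,\sigma(s),\cdot)$.

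As is well known (see [10]), the map $Q\mapsto\mathcal C+(T-\xi)\min_aQ$ is a contraction with modulus $1-q$ on bounded Borel functions. In the context of average cost, $Q^*$ denotes its fixed point and $h=\min_aQ^*$. Then $0\le Q^*\le c_{\max}/q$. Integrating the fixed point equation against $\pi_\sigma$ shows that $g=\xi(h)$ and that $\sigma$ has average cost
$$g+\int\big(Q^*(s,\sigma(s))-h(s)\big)\,\pi_\sigma(ds).\tag{4}$$

## B Proofs

Write $\|X\|=\limsup_N\big(\frac1N\sum_{t\le N}X_t^2\big)^{1/2}$. This is a pathwise seminorm that vanishes exactly on null sequences.

For a sequence $Y$, run steps 2 and 3 of Definition 3 with targets $Y_t$, starting from the zero table and using the given states, actions, rates and partitions. Let $(\mathcal LY)_t$ be the entry of $(\nu_t,a_t)$ just before update $t$. Then $\mathcal L$ is linear, $x=\mathcal Ly$, and $z=\mathcal Lx^*$. We write $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$.

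The first lemma says that entries stay near any interval that usually contains the expected targets.

**Lemma 1.** *Let $Y_t$ be $\mathcal F_{t+1}$-measurable. Let $J_t$ be $\mathcal F_t$-measurable closed intervals with $J_t=J_{t^-}$ whenever $t^-$ exists. Suppose that an interval of length $r$ contains $0,Y_1,\dots,Y_N$ and meets every $J_t$. Then, for $i\in\{0,1\}$,*
$$\sum_{t\le N}\operatorname{dist}((\mathcal LY)_t,J_t)^2\le4^i\sum_{t\le N}\operatorname{dist}(\bar Y_t,J_t)^2+2^i\Big(r^2\Gamma_N^i+\sum_{t\le N}\zeta_t\Big),\tag{5}$$
*where the $\zeta_t$ are martingale differences with $|\zeta_t|\le2r^2$. For $i=0$ the three sums may be restricted to a window $N'\le t\le N$. The intervals $J_t$ are then needed only within that window.*

**Proof:** Put $X_t=(\mathcal LY)_t$, $X_t'=X_t+\beta_t(Y_t-X_t)$ and $\varphi_t=\operatorname{dist}(\cdot,J_t)^2$. Let $d_t$ and $\bar d_t$ be the distances of $X_t$ and $\bar Y_t$ from $J_t$. Entries are convex combinations of $0$ and targets, so $d_t\le r$ and $|Y_t-X_t|\le r$.

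Since $\varphi_t'$ is 2-Lipschitz and the distance function is convex,
$$\varphi_t(X_t')\le\varphi_t(X_t)+\beta_t\varphi_t'(X_t)(Y_t-X_t)+\beta_t^2r^2,$$
$$\varphi_t'(X_t)(\bar Y_t-X_t)\le2d_t(\bar d_t-d_t).$$
With $\zeta_t=\varphi_t'(X_t)(Y_t-\bar Y_t)$ this gives
$$2d_t^2\le2d_t\bar d_t+\frac{\varphi_t(X_t)-\varphi_t(X_t')}{\beta_t}+\beta_tr^2+\zeta_t.$$

Whenever $t^-$ exists we have $\varphi_t(X_t)=\varphi_{t^-}(X'_{t^-})$. Sum by parts over the updates of each pair, and drop the final nonpositive term. The fractions then sum to at most $\sum_td_t^2(1/\beta_t-1/\beta_{t^-})$. Hence
$$(2-i)\sum d_t^2\le2\sum d_t\bar d_t+r^2\Gamma_N^i+\sum\zeta_t.$$
Now use $2d\bar d\le d^2+\bar d^2$ for $i=0$, and $2d\bar d\le d^2/2+2\bar d^2$ for $i=1$.

In a window, the first update $t$ of a pair contributes $d_t^2/\beta_t$. Here $1/\beta_t$ is at most the sum of $(1/\beta_u-1/\beta_{u^-})_+$ over the updates $u\le t$ of that pair. So $r^2\Gamma_N^0$ still bounds the total. □

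For a steady process and constant $r$, (5) and the strong law give
$$\|\operatorname{dist}(\mathcal LY,J)\|\le2\,\|\operatorname{dist}(\bar Y,J)\|\quad\text{almost surely.}\tag{6}$$

The second lemma transfers bounds from the visited pairs to their possible successors. For $f:\mathcal S^\circ\times Act\to[0,\infty)$ put
$$Uf(s,a)=\int_{\mathcal S^\circ}\sum_{a'}f(s',a')\,T(s,a,ds').$$
For a regenerating process also put
$$\rho(f)=\int\sum_af(s,a)\,\rho(ds),\qquad\mu(f)=\sum_{j\ge0}(2|Act|)^{-j}\rho(U^jf).$$
Thus $\mu$ is the product of a finite measure on $\mathcal S^\circ$ with counting measure on $Act$. Functions of $s$ alone are regarded as functions of $(s,a)$.

Call a sequence of nonnegative $\mathcal F_t$-measurable functions $f_t$ *slow* if, almost surely, $\sup_t\|f_t\|_\infty<\infty$ and $\sum_{t\le N}\|f_{t+1}-f_t\|_\infty=o(N)$. If $(f_t)$ is slow, so is $(Uf_t)$. Write $X_t\preceq Y_t$ if, almost surely,
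$$\max_{N'\le N}\sum_{t=N'}^N(X_t-Y_t)\le o(N).$$

**Lemma 2.** *Let $(f_t)$ be slow.*

*(a) If the process is exploring, then $p\,Uf_t(s_t,a_t)\preceq f_t(s_t,a_t)$.*

*(b) If it is regenerating, then for every $\eta>0$ there is a constant $c$, independent of $(f_t)$, such that*
$$\mu(f_t)\preceq\eta\|f_t\|_\infty+c\,f_t(s_t,a_t),\qquad f_t(s_t,a_t)\preceq\eta\|f_t\|_\infty+c\,\mu(f_t).$$

**Proof:** For fixed $n\ge1$ let $F^n_t=\mathbb E[f_t(s_{t+n},a_{t+n})\mid\mathcal F_t]$. The strong law, applied to each residue class modulo $n$, lets us replace $F_t^n$ by $f_t(s_{t+n},a_{t+n})$ in sums, with error $o(N)$. Slowness lets us replace $f_t$ by $f_{t+n}$. Shifting the index gives
$$F_t^n\preceq f_t(s_t,a_t)\preceq F^n_t.\tag{7}$$

(a) By (1), $F_t^1\ge p\,Uf_t(s_t,a_t)$.

(b) We have $F^1_t\ge q\epsilon\,\rho(f_t)$. Applying this to $U^jf_t$ and using (a) $j$ times yields
$$q\epsilon p^j\rho(U^jf_t)\preceq f_t(s_t,a_t).$$
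The terms of $\mu(f_t)$ with $j\ge n$ sum to at most $2^{1-n}|Act|\,\|f_t\|_\infty$. This proves the first relation.

For the second, let $T^\circ=(1-q)T$ in the case of restarts, and $T^\circ=T-\xi$ for a single run. Define $U^\circ f(s,a)=\int_{\mathcal S^\circ}\max_{a'}f(s',a')\,T^\circ(s,a,ds')$. Then $U^\circ f\le Uf$, $\|U^\circ f\|_\infty\le(1-q)\|f\|_\infty$, and
$$\mathbb E[f(s_{u+1},a_{u+1})\mid\mathcal F_u]\le\rho(f)+U^\circ f(s_u,a_u).$$
Iterating gives
$$F^n_t\le\sum_{j<n}\rho(U^jf_t)+(1-q)^n\|f_t\|_\infty\le(2|Act|)^n\mu(f_t)+(1-q)^n\|f_t\|_\infty.$$
Now use (7) with $n$ large. □

**Proof of Theorem 1:** Under (D) put $w=1$ and $\gamma=\lambda$. Under (U) put $w=Q^*$ and $\gamma=1-c_{\min}/R$. For $\theta\ge0$ define, on $\mathcal S^\circ\times Act$,
$$d^\theta_t=(|Q_t-Q^*|-\theta w)_+,\qquad D(\theta)=\|d_t^\theta(s_t,a_t)\|.$$

On $\mathcal S^\circ$ we have
$$|V_{Q_t}-V^*|\le\theta\min_aw(\cdot,a)+\max_ad_t^\theta(\cdot,a).$$
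This follows by minimizing over actions and using $V^*\le B$. Under (U) with $\theta>1$, the lower bound on $V_{Q_t}$ follows instead from $V_{Q_t}\ge0$.

On $G$ both value functions vanish. Under (U), $TV^*=Q^*-\mathcal C\le\gamma Q^*$ on $\mathcal S^\circ\times Act$. Integrating against $T(s_t,a_t,\cdot)$ and using Jensen's inequality therefore gives, in both cases,
$$\big(|\bar y_t-x_t^*|-\gamma\theta\,w(s_t,a_t)\big)_+^2\le\lambda^2\,U\big((d_t^\theta)^2\big)(s_t,a_t).\tag{8}$$
Refinement does not change a table as a function, so $\|Q_{t+1}-Q_t\|_\infty\le R\beta_t$. Hence $(d_t^\theta)^2$ is slow, and Lemma 2(a) yields
$$\big\|\big(|\bar y_t-x_t^*|-\gamma\theta\,w(s_t,a_t)\big)_+\big\|\le\lambda p^{-1/2}D(\theta).\tag{9}$$
We use (6) and (9) only for countably many choices of $\theta$, $Y$ and $J$, fixed in advance. We may therefore argue on a single path on which all these instances hold.

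Suppose that $x-x^*$ is null, that is, $D(0)=0$. By (9), $\bar y-x^*$ is null. By (6) with $Y=y-x^*$ and $J=\{0\}$, the sequence $x-z=\mathcal LY$ is null. Hence $z-x^*$ is null.

Conversely, suppose that $z-x^*$ is null. We claim that $D(\theta)=0$ implies $D(\theta')=0$ for $\theta'=\gamma\theta$. Assume $D(\theta)=0$.

Under (D), apply (6) to $Y=y-x^*$ and $J=[-\theta',\theta']$. By (9), $(|x-z|-\theta')_+$ is null.

Under (U), apply (6) with $J=(-\infty,0]$ to $Y=y-(1+\theta')x^*$ and to $Y=(1-\theta')x^*-y$. By (9), both $(x-(1+\theta')z)_+$ and $((1-\theta')z-x)_+$ are null.

In either case, replacing $z$ by $x^*$ proves the claim.

Finally, $D(\theta_0)=0$ for $\theta_0=R$ under (D), and for $\theta_0=R/c_{\min}$ under (U). So $D(\gamma^n\theta_0)=0$ for all $n$, and $\|x-x^*\|\le\gamma^n\theta_0\|w\|_\infty\to0$. □

**Proof of Theorem 2:** Let $D_N(\theta)=|d_t^\theta(s_t,a_t)|_N$ and $\tau=(\mathbb E\,\Gamma_N^0/N)^{1/2}$. Note that $\tau\ge|\beta|_N$ and $\tau\ge N^{-1/2}$. By (8) and (1),
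$$\big|(|\bar y-x^*|-\lambda\theta)_+\big|_N\le\frac\lambda{\sqrt p}\,|d_t^\theta(s_{t+1},a_{t+1})|_N\le\frac\lambda{\sqrt p}\big(D_N(\theta)+2R\tau\big).$$
In the second step, replacing $d_t^\theta$ by $d_{t+1}^\theta$ costs at most $R|\beta|_N$, and shifting the index costs at most $RN^{-1/2}$.

Apply (5) with $i=0$, $Y=y-x^*$, $J=[-\lambda\theta,\lambda\theta]$ and $r=2R$. Taking expectations and square roots gives
$$\big|(|x-z|-\lambda\theta)_+\big|_N\le\big|(|\bar y-x^*|-\lambda\theta)_+\big|_N+2R\tau.$$
Together these bounds show that $D_N(\lambda\theta)\le(\lambda/\sqrt p)D_N(\theta)+e$. Since $D_N(R)=0$, for every $n$,
$$|x-x^*|_N\le\lambda^nR+e\sum_{j<n}(\lambda/\sqrt p)^j.$$

If $\lambda^2<p$, let $n\to\infty$. If $\lambda^2>p$, we may assume $e<R$, since otherwise (2) is trivial. Take the least $n$ with $p^{n/2}\le e/R$. Then $\lambda^n\le(e/R)^\kappa$ and $e<Rp^{(n-1)/2}$. The sum is at most $\lambda^np^{-(n-1)/2}/(\lambda-\sqrt p)$, and (2) follows. □

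**Proof of Theorem 3:** By Theorem 1 it suffices to show that $z-x^*$ is null. Let $f$ be continuous on $\mathcal S\times Act$, and write $\tilde x_t=f(s_t,a_t)$. Let $t^\circ$ be the first time at which the pair $(\nu_t,a_t)$ is updated. Since $f$ is uniformly continuous and the process is shrinking, $(\tilde x_t-\tilde x_{t^\circ})$ is null.

Apply (6) with $Y=x^*$ and $J_t=\{\tilde x_{t^\circ}\}$. This gives $\|z-\tilde x\|\le2\|x^*-\tilde x\|$, and so
$$\|z-x^*\|\le3\,\|(Q^*-f)(s_t,a_t)\|\quad\text{almost surely.}\tag{10}$$
It remains to make the right side small.

(a) For $0\le f\le\|Q^*\|_\infty$, Lemma 2(b) gives
$$\|(Q^*-f)(s_t,a_t)\|^2\le\eta\|Q^*\|_\infty^2+c\,\mu((Q^*-f)^2).$$
Choose $\eta$ small, and then $f$ close to $Q^*$ in $L^2(\mu)$.

(b) By Birkhoff's theorem, $\mathbb E\,\|(Q^*-f)(s_t,a_t)\|^2=\mathbb E\,(Q^*-f)^2(s_1,a_1)$. This can be made arbitrarily small.

(c) The Bellman operator is a contraction that preserves continuity, so we may take $f=Q^*$. □

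**Proof of Theorem 4:** Let $\sigma$ be greedy for a table $Q$, and let $f=|Q-Q^*|$. The gap $\Delta(s)=Q^*(s,\sigma(s))-V^*(s)$ vanishes on $G$ and is at most $\sum_af(s,a)$ elsewhere. Telescoping the Bellman equation gives, for $s\in\mathcal S^\circ$ and finite $n$,
$$L_n(\sigma,s)=\sum_{j<n}\lambda^jT_\sigma^j\Delta(s)\le\sum_{j<n}\sum_aU^jf(s,a).\tag{11}$$
Under (D) we have $L_\infty\le L_n+\lambda^nB$, so it suffices to treat finite $n$.

Let $f_t=|Q_t-Q^*|$. By Theorem 3 and repeated use of Lemma 2(a), each sequence $U^jf_t(s_t,a_t)$ is null. By (11),
$$\mathbb E[L_n(\sigma_t,s'_t)\mid\mathcal F_t]\le\sum_{j=1}^nU^jf_t(s_t,a_t).$$
As $L_n$ is bounded and nonnegative, the strong law proves the first assertion.

In case (a), Lemma 2(b) and convexity give
$$\mu(|\bar Q_N-Q^*|)\le\frac1N\sum_{t\le N}\mu(f_t)\to0.$$
The left side bounds $\int|V_{\bar Q_N}-V^*|\,d\rho$. By (11), after multiplication by $(2|Act|)^n$ it also bounds $\int L_n(\bar\sigma_N,\cdot)\,d\rho$.

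For the last assertion, note that in case (c) condition (1) was used only through Lemma 2(a). Under the weaker condition its proof gives
$$F_t^1\ge p\,Uf_t(s_t,a_t)-\mathbb E[o_t\mid\mathcal F_t],$$
where $o_t$ is the largest oscillation of the functions $f_t(\cdot,a)$ on $\nu_{t+1}$. So Lemma 2(a) remains valid whenever $(o_t)$ is almost surely null.

This holds for $(d_t^\theta)^2$ and for $|Q_t-Q^*|$, since $Q_t$ is constant on $\nu_{t+1}$, $Q^*$ is uniformly continuous, and the process is shrinking. It holds for $U^j|Q_t-Q^*|$ with $j\ge1$ by uniform continuity of $T$ in total variation. □

**Proof of Theorem 5:** We use $Q^*$, $h$ and $g$ from Appendix A. When Lemma 1 is applied to the window $I_k$ with an $r$ known at its start, Azuma's inequality gives
$$P\Big(\sum_{t\in I_k}\zeta_t>r^22^{2k/3}\Big)\le\exp(-2^{k/3}/8).\tag{12}$$
These probabilities are summable. Note also that the averages of a nonnegative sequence over the phases tend to zero if and only if its averages over $\{1,\dots,N\}$ do.

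*Step 1: the tables stay bounded.* For $t\in I_k$,
$$\bar y_t=\xi(W_k)+\mathcal C(s_t,a_t)+(T-\xi)W_k(s_t,a_t).$$
This lies in the interval $\xi(W_k)+[0,c_{\max}+(1-q)v_k]\subseteq[0,R_k]$, which is determined at the start of the phase. By Lemma 1 and (12), this interval satisfies (3) for all large $k$. Hence eventually $v_{k+1}\le c_{\max}+(1-q)v_k$. It follows that $\limsup_kv_k\le c_{\max}/q$ and $\sup_kR_k<\infty$. In particular, $(Q_t)$ is slow.

*Step 2: clipping becomes negligible.* We show that
$$\mu\big(\operatorname{dist}(\hat Q_k,[l_k,u_k])^2\big)\to0.\tag{13}$$
Almost surely, Lemma 2(b) holds simultaneously for $f_t=\operatorname{dist}(Q_t,J)^2$, for all intervals $J$ with rational endpoints and all rational $\eta$.

Fix $n$, and round $[l_k,u_k]$ outwards to an interval $J^{(k)}$ with endpoints in $\frac1n\mathbb Z$. By Step 1, only finitely many such intervals occur on a given path, and the right side of (3) is $o(2^k)$. Lemma 2(b) on the windows $I_k$ therefore gives
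$$2^{-k}\sum_{t\in I_k}\mu\big(\operatorname{dist}(Q_t,J^{(k)})^2\big)\to0.$$
Convexity and $n\to\infty$ yield (13).

*Step 3: contraction up to constants.* Say that $\theta\ge0$ is *good* if there is an almost surely bounded sequence of $\mathcal F_{2^k}$-measurable numbers $m_k$ such that
$$\mu(\psi_k)\to0\text{ almost surely, where }\psi_k=(|W_k-h-m_k|-\theta)_+^2.$$
By Step 1, $\theta=c_{\max}/q+1$ is good, with $m_k=0$. We show that if $\theta$ is good, then so is $\theta'=(1-q)\theta$.

Put $m_k'=\xi(W_k)+(1-q)m_k$ and $J_k=[m_k'-\theta',m_k'+\theta']$. For $t\in I_k$,
$$\bar y_t-x_t^*=m_k'+(T-\xi)(W_k-h-m_k)(s_t,a_t).$$
Consequently $\operatorname{dist}(\bar y_t-x_t^*,J_k)^2\le U\psi_k(s_t,a_t)$. The sequence that equals $\psi_k$ on $I_k$ is slow. By Lemma 2(b) and then 2(a), $\operatorname{dist}(\bar y_t-x_t^*,J_k)$ is null.

Apply Lemma 1 in each phase to $Y=y-x^*$, with $r=R_k+\|Q^*\|_\infty+2|m_k'|$. Together with (12), this shows that $\operatorname{dist}(x_t-z_t,J_k)$ is null. The proof that $z-x^*$ is null in Theorem 3(a) used only that $Q^*$ is a bounded nonnegative Borel function, so it applies here.

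Hence the slow sequence $f_t=\operatorname{dist}(Q_t-Q^*,J_k)^2$, for $t\in I_k$, has vanishing averages along the run. Lemma 2(b) and convexity give
$$\mu\big(\operatorname{dist}(\hat Q_k-Q^*,J_k)^2\big)\le2^{-k}\sum_{t\in I_k}\mu(f_t)\to0.\tag{14}$$
Minimizing over actions and using (13) shows that $\theta'$ is good, with the constant $m_k'-l_k$ in phase $k+1$. Thus arbitrarily small $\theta$ are good.

*Step 4: the outputs.* Fix a good $\theta$. Apply Lemma 2(b) to $\psi_k$ and, using (14), to $\sum_af_t(\cdot,a)$. This gives
$$\limsup_k|\hat g_k-(m_k'-m_k)|\le\theta+\theta'.$$
Moreover $m_k'-m_k=g+\xi(W_k-h-m_k)$, and the last term has absolute value at most $q\theta+o(1)$. So $\limsup_k|\hat g_k-g|\le2\theta$, and hence $\hat g_k\to g$.

The gap $\Delta_k=Q^*(\cdot,\hat\sigma_k(\cdot))-h$ is at most $2\theta'+2\max_a\operatorname{dist}(\hat Q_k-Q^*,J_k)$. By (14), and since $\theta$ can be arbitrarily small, $\mu(\Delta_k)\to0$. By (4), the excess average cost of $\hat\sigma_k$ is
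$$\sum_{j\ge0}\xi(T_{\hat\sigma_k}-\xi)^j\Delta_k.$$
The $j$th term is at most $(2|Act|)^j\mu(\Delta_k)$, and also at most $(1-q)^j\|Q^*\|_\infty$. By dominated convergence the sum tends to zero. □

**Proof of Theorem 6:** We use the random labeling device familiar from nonparametric lower bounds. Let $E$ be the Cantor set with its fair-coin measure. The states are the points of $(\{0\}\cup\{1/n:n\ge1\})\times E$ and an isolated absorbing trap. The distribution $\rho$ selects *level* $n$, that is, first coordinate $1/n$, with probability $2^{-n}$, and an independent point of $E$. The actions are $0$ and $1$.

A member of the family is given by functions $f_n$ on $E$. Each is either continuous with values in $\{0,1\}$ (*binary*), or identically $1/2$. From $(1/n,u)$, action $a$ leads to the trap with probability $|a-f_n(u)|/n$. From $(0,u)$ this probability is $0$. Otherwise the next state is drawn from $\rho$. The cost is $1$ in the trap and $0$ elsewhere. The trap probability is continuous in the state, so the EMDP is continuous.

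If all $f_n$ are binary, the optimal average cost from $\rho$ is $0$. If some $f_n$ equals $1/2$, every strategy is trapped almost surely, and the optimal average cost is $1$.

Suppose that a learner is consistent on the family. Let $A_N$ be the event that its output after $N$ steps exceeds $1/2$. We construct an all-binary member in stages, starting with $n_1=1$.

At stage $j$, binary functions $f_n$ have been fixed for $n<n_j$. Provisionally set $f_{n_j}=1/2$, and $f_n=0$ for $n>n_j$. By consistency there is $N_j\ge j$ with $P(A_{N_j})>0.9$.

Now replace $f_{n_j}$ by a random function that takes independent fair binary values on the $2^m$ cylinders of depth $m$. Within $N_j$ steps there are at most $2N_j+1$ draws from $\rho$, and the learner acts at most once on each. At the first action in a cylinder of level $n_j$, the trap probability is $1/(2n_j)$ for either action, just as before. So the two experiments can be coupled to agree until two draws fall into the same cylinder. This has probability at most $(2N_j+1)^22^{-m}$. For large $m$, some binary realization of $f_{n_j}$ therefore has $P(A_{N_j})>0.8$. Fix this realization.

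Choose $n_{j+1}>n_j$ so large that levels $n\ge n_{j+1}$ are drawn within $N_j$ steps with probability below $0.1$. Fix $f_n=0$ for $n_j<n<n_{j+1}$.

In the resulting EMDP all $f_n$ are binary, so its optimal average cost is $0$. Yet $P(A_{N_j})>0.7$ for all $j$, which contradicts consistency.

For undiscounted cost, add an isolated goal state, entered with probability $1/2$ whenever the trap is avoided. Give all other states cost $1$. The optimal cost from $\rho$ is then $2$ if all $f_n$ are binary, and $\infty$ otherwise. The same argument applies, with $A_N$ the event that the output exceeds $3$. □
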